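# Directional Strong Convergence of Subgradients at a Dense Set of Points Characterizes Banach Spaces Not Containing ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract** It is proved that a real Banach space contains no isomorphic copy of $\ell_1$ if and only if, for every continuous convex function and every direction, there is a dense set of points at which some selection of subgradients converges in norm along that direction. If the space is also separable, the points can be chosen so that every selection converges. The same holds along curves, and for locally uniformly convergent sequences of continuous convex functions, with all subgradients taken at one point.

**Keywords** Convexity · Subdifferentials · Strong convergence of subgradients · Giannessi's question · Spaces not containing $\ell_1$

**Mathematics Subject Classification** Primary 49J52; Secondary 46B20 · 46G05 · 52A41

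## 1 Introduction

The Attouch theorem and its extensions, see [1, 2], turn convergence of convex functions into strong convergence of subgradients. They do so by moving the point from one function to the next, and they give no control over the subgradients chosen. Zagrodny [3] drew attention to this drawback and asked when the subgradients of a convex function along a ray are relatively compact in norm, and when they have a single limit. This is the infinite-dimensional form of a question of Giannessi [4]. The limit may fail to exist at a prescribed point even in the plane; see [5–7]. In [3, Theorem 3.1] strongly convergent subsequences are obtained at a given point, under estimates on the difference quotients along a subspace of finite codimension.

Here we prescribe the function and the direction, allow one arbitrarily small move of the initial point, and determine the spaces in which the limit can then be made to exist. In Asplund spaces it can, since subgradients converge in norm at every point of Fréchet differentiability; see [8]. Every other Banach space carries a continuous convex function with no such point. Nevertheless, the dividing line turns out to be the presence of $\ell_1$:

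*A Banach space $X$ does not contain $\ell_1$ if and only if, for every continuous convex $f:X\to\mathbb R$ and every $w\in X$, there is a dense set of points $x$ for which suitable subgradients $p(t)\in\partial f(x+tw)$ converge in norm as $t\downarrow0$. For separable $X$, "suitable" can be replaced by "arbitrary".*

This is part of Theorem 4.2. Its positive half, which is the main result, covers non-Asplund spaces such as the James tree space [9]. It follows from Theorem 4.1, which concerns compact families of convex functions and also gives an Attouch-type theorem at a fixed point. The set of good points may be meager, see Proposition 4.2, so it cannot be found by a Baire category argument in $X$.

Spaces not containing $\ell_1$ have been characterized through sequences [10, 11], through extreme points and slices of dual sets [12, 13], and through the coincidence of weak Hadamard and Fréchet differentiability of convex functions [14]. Dense Fréchet differentiability of everywhere Gâteaux differentiable convex functions is studied in [15], and dense second-order differentiability in [16]. We know of no earlier result giving norm limits along a prescribed direction for all continuous convex functions on a non-Asplund space.

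The proof passes through the bidual. In Sect. 3 we find points of $X^{**}$ at which the sets of approximate subgradients are small; for Asplund spaces this follows from Collier's theorem [17]. That section uses the classical passage from non-dentability to martingales; see [18]. In Sect. 4 the information is carried back to $X$ by an infinite series of convex combinations, a device in the spirit of Simons' inequality [19] and its use by Godefroy [20].

## 2 Preliminaries

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. We write $\langle p,y\rangle$ for the pairing of $p\in X^*$ and $y\in X^{**}$. Open and closed balls are denoted by $\mathbb B_X(x,\rho)$ and $\mathbb B_X[x,\rho]$. For $K\subset X^*$ we put $\sigma_K(u):=\sup_{p\in K}\langle p,u\rangle$. The symbols $\partial f$, $f^*$ and $f'(x;u)$ stand for the subdifferential, the conjugate and the directional derivative. We write $X\not\supset\ell_1$ if no subspace of $X$ is isomorphic to $\ell_1$.

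The following theorems of Rosenthal [10] and of Odell and Rosenthal [11] will be used.

**(R)** If $X\not\supset\ell_1$, then every bounded sequence in $X$ has a weakly Cauchy subsequence.

**(OR)** If $X\not\supset\ell_1$ is separable, then every $y\in X^{**}$ is the weak\* limit of a sequence from $\mathbb B_X[0,\|y\|]$.

Let $f:X\to\mathbb R$ be convex and 1-Lipschitz, so that $\operatorname{dom}f^*\subset\mathbb B_{X^*}[0,1]$. For $y\in X^{**}$, $p\in X^*$ and $\alpha\ge0$ put
$$F(y):=\sup_{q\in X^*}\big(\langle q,y\rangle-f^*(q)\big),\qquad \Delta(y,p):=F(y)+f^*(p)-\langle p,y\rangle\ge0,$$
$$S(y,\alpha):=\{p\in X^*:\Delta(y,p)\le\alpha\}.$$
The function $F$ extends $f$ and is convex, 1-Lipschitz and weak\* lower semicontinuous. For $p\in\operatorname{dom}f^*$ the function $\Delta(\cdot,p)$ is 2-Lipschitz. The set $S(y,\alpha)$ is nonempty for $\alpha>0$, and $S(x,0)=\partial f(x)$ for $x\in X$. Moreover,
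$$\forall p\in S(y,\alpha),\ \forall z\in X^{**},\quad \langle p,z\rangle\le F(y+z)-F(y)+\alpha. \tag{1}$$
We also need the subdifferential of $F$ along $X$,
$$\Phi(y):=\{p\in X^*:\forall u\in X,\ \langle p,u\rangle\le F(y+u)-F(y)\}.$$
It is a nonempty subset of $\mathbb B_{X^*}[0,1]$. We put $\Phi(V):=\bigcup_{y\in V}\Phi(y)$. Part (a) below is a form of the well-known minimality of subdifferential mappings; see [8].

**Lemma 2.1** *Let $V\subset X^{**}$ be nonempty and open, and let $K,K_1,K_2,\dots$ be weak\* compact convex subsets of $X^*$.*

(a) *If $\Phi(y)$ meets $\bigcup_nK_n$ for every $y\in V$, then $\Phi(V')\subset K_n$ for some $n$ and some open ball $V'\subset V$.*

(b) *If $\Phi(V)\subset K$ and $\mathbb B_{X^{**}}[y,\rho]\subset V$ with $\rho>0$, then $S(y,\alpha)\subset K+\mathbb B_{X^*}[0,\alpha/\rho]$.*

*Proof* (a) By the Baire theorem, for some $n$ the set $\{y:\Phi(y)\cap K_n\ne\emptyset\}$ is dense in an open ball $V'\subset V$. Let $y\in V'$, $p\in\Phi(y)$, and let $u\in X$ satisfy $y+u\in V'$. Take $y_j\to y+u$ and $q_j\in\Phi(y_j)\cap K_n$. Then $F(y_j)-F(y_j-u)\le\langle q_j,u\rangle\le\sigma_{K_n}(u)$, and so
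$$\langle p,u\rangle\le F(y+u)-F(y)\le\sigma_{K_n}(u).$$
By homogeneity $p\le\sigma_{K_n}$ on $X$. Hence $p\in K_n$ by separation.

(b) Let $p\in S(y,\alpha)$, let $u\in X$ be a unit vector, and take $q\in\Phi(y+\rho u)$. By (1),
$$\rho\langle p,u\rangle-\alpha\le F(y+\rho u)-F(y)\le\rho\langle q,u\rangle\le\rho\,\sigma_K(u).$$
The inclusion again follows by separation. □

Let $U\subset X$ be nonempty, open and convex, and let $T$ be a nonempty compact metric space. Continuous convex functions $f_t:U\to\mathbb R$, $t\in T$, form a *continuous family* if each point of $U$ has a neighborhood $W\subset U$ such that
$$\forall t\in T,\quad\lim_{s\to t}\ \sup_W|f_s-f_t|=0 .$$
The family is *normalized* if $U=X$, all $f_t$ are 1-Lipschitz, and $d(s,t):=\sup_X|f_s-f_t|$ is finite and tends to $0$ as $s\to t$. In this case the objects associated with $f_t$ are denoted by $F_t$, $\Delta_t$, $S_t$. Directly from the definitions,
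$$|F_s-F_t|\le d(s,t),\qquad S_t(y,\alpha)\subset S_s\big(y,\alpha+2d(s,t)\big). \tag{2}$$

**Lemma 2.2** *Let $\{f_t\}_{t\in T}$ be normalized, let $u_n\in X$ converge weak\* to $y\in X^{**}$, and let $\gamma>0$. Then there is $h\in\operatorname{conv}\{u_n:n\in\mathbb N\}$ such that*
$$\forall t\in T,\quad f_t(h)\le F_t(y)+\gamma\quad\text{and}\quad F_t\big(\tfrac12(y+h)\big)\ge F_t(y)-\gamma .$$

*Proof* By compactness and (2), it is enough to obtain the inequalities with $\gamma/2$ for finitely many parameters $t_1,\dots,t_m$. Put $C_n:=\operatorname{conv}\{u_j:j\ge n\}$. Fenchel duality gives
$$\inf_{C_n}f_{t_1}=\sup_{p\in X^*}\Big(\inf_{u\in C_n}\langle p,u\rangle-f_{t_1}^*(p)\Big)\le F_{t_1}(y).$$
Choose $u_n'\in C_n$ with $f_{t_1}(u'_n)\le F_{t_1}(y)+\gamma/2$. Then $u_n'\to y$ weak\*, and all convex combinations of the $u'_n$ satisfy the same inequality.

Repeating this step for $t_2,\dots,t_m$, we get $h_n\in C_n$ which satisfy the first inequality for all $t_i$. Since $\frac12(y+h_n)\to y$ weak\*, lower semicontinuity gives the second one for large $n$. □

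The next lemma will remove separability. As in the method of Fabian and Zhivkov [21], the existence of subgradients is first expressed by an inequality in $X$.

**Lemma 2.3** *Let $\{f_t\}_{t\in T}$ be normalized and $x_0\in X$. There is a closed separable subspace $Y\ni x_0$ with the following property. For every $x\in Y$ and every choice of $q_t\in\partial(f_t|_Y)(x)$, $t\in T$, there are $p_t\in\partial f_t(x)$ such that*
$$\forall s,t\in T,\quad\|p_s-p_t\|_{X^*}\le\|q_s-q_t\|_{Y^*}. \tag{3}$$

*Proof* For a closed subspace $Y$, $x\in Y$, $\mathbf t\in T^n$ and $\omega\in[0,\infty[^{\,n\times n}$, let $\psi_Y(x,\mathbf t,\omega)$ be the infimum of
$$\sum_{i}\Big[f_{t_i}\Big(x+\sum_j(h_{ij}-h_{ji})\Big)-f_{t_i}(x)\Big]+\sum_{i,j}\omega_{ij}\|h_{ij}\|$$
over $h_{ij}\in\mathbb B_Y[0,1]$. As the infimum of an equicontinuous family, $\psi_Y$ is continuous. It vanishes exactly when the origin minimizes the displayed convex function on $Y^{n\times n}$. By the sum and chain rules, this means that there are $q_i\in\partial(f_{t_i}|_Y)(x)$ with $\|q_i-q_j\|\le\omega_{ij}$ for all $i,j$.

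Put $Y_0:=\operatorname{span}\{x_0\}$. Given a separable $Y_k$, take for each $n$ a countable dense subset of $Y_k\times T^n\times[0,\infty[^{\,n\times n}$, and for each of its elements a minimizing sequence for $\psi_X$. Let $Y_{k+1}$ be the closed span of $Y_k$ and all the vectors so chosen. Put $Y:=\operatorname{cl}\bigcup_kY_k$. By continuity, $\psi_Y(x,\cdot,\cdot)=\psi_X(x,\cdot,\cdot)$ for all $x\in Y$.

Taking $\omega_{ij}:=\|q_{t_i}-q_{t_j}\|$, we see that any finite number of the conditions (3) can be satisfied together. Each of them defines a closed subset of the product $\prod_t\partial f_t(x)$ of weak\* compact sets. The Tychonoff theorem completes the proof. □

## 3 Approximate Subgradients at Points of the Bidual

In this section $X\not\supset\ell_1$ is separable, $E$ is a countable dense subset of $\mathbb B_X[0,1]$, and $f:X\to\mathbb R$ is convex and 1-Lipschitz.

Let $A\subset X^*$, $\epsilon,\delta>0$ and $\mathbf h=(h_1,\dots,h_n)\in E^n$. Denote by $A[\epsilon,\delta,\mathbf h]$ the set of those $p\in A$ for which there are $p_1,\dots,p_n\in A$ such that
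$$\Big\|p-\frac1n\sum_{i=1}^np_i\Big\|\le\delta\quad\text{and}\quad\langle p_i-p,h_i\rangle\ge\epsilon\quad(i=1,\dots,n). \tag{4}$$
If $A$ is weak\* compact and convex, then so is $A[\epsilon,\delta,\mathbf h]$, being a projection of a weak\* compact convex subset of $A^{n+1}$.

**Lemma 3.1** *Let $\epsilon>0$, $\delta_k:=2^{-k-1}\epsilon$ and $\mathbf h^k\in E^{n_k}$ for $k\ge1$. Put $A_0:=\mathbb B_{X^*}[0,1]$ and $A_k:=A_{k-1}[\epsilon,\delta_k,\mathbf h^k]$. Then $A_k=\emptyset$ for some $k$.*

*Proof* Suppose that all $A_k$ are nonempty. For $p\in A_k$ fix points $P_{k,i}(p)\in A_{k-1}$, $i\le n_k$, as in (4). Equip
$$\Omega_1:=\{-1,1\}^{\mathbb N},\qquad\Omega_2:=\prod_k\{1,\dots,n_k\},\qquad\Omega:=\Omega_1\times\Omega_2$$
with the products of the uniform probabilities. Denote the coordinates of $\Omega_1$ by $r_k$ and those of $\Omega_2$ by $\iota_k$, and put $H_k:=h^k_{\iota_k}$.

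Fix $N$ and a point $Z^N_N\in A_N$. For $k=N,\dots,1$ define
$$Z^N_{k-1}:=\begin{cases}P_{k,\iota_k}(Z^N_k),&\text{if }r_k=1,\\ Z^N_k,&\text{if }r_k=-1.\end{cases}$$
Then $Z^N_k$ takes finitely many values in $A_k$. It is measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by $(r_j,\iota_j)$, $j>k$. By (4),
$$\mathbb E\big[r_k\langle Z^N_{k-1},H_k\rangle\big]=\tfrac12\,\mathbb E\big\langle P_{k,\iota_k}(Z_k^N)-Z^N_k,H_k\big\rangle\ge\frac\epsilon2$$
and
$$\big\|\mathbb E[Z^N_{j-1}-Z^N_j\mid\mathcal F_j]\big\|\le\delta_j/2 .$$
For $j<k$ the vector $r_kH_k$ is $\mathcal F_j$-measurable. Writing $Z_0^N=Z^N_{k-1}+\sum_{j<k}(Z^N_{j-1}-Z^N_j)$, we therefore get
$$\forall k\le N,\quad\mathbb E\big[r_k\langle Z^N_0,H_k\rangle\big]\ge\frac\epsilon2-\sum_{j<k}\frac{\delta_j}2\ge\frac\epsilon4. \tag{5}$$

Let $X_0$ be the rational span of $E$. By a diagonal argument, along a subsequence of indices $N$ the functions $\langle Z_0^N,h\rangle$ converge weakly in $L^2(\Omega)$ to a Borel function $\zeta_h$, for every $h\in X_0$. Outside a Borel null set, $h\mapsto\zeta_h(\omega)$ is $\mathbb Q$-linear and $|\zeta_h(\omega)|\le\|h\|$, so it extends to a functional $Z(\omega)\in\mathbb B_{X^*}[0,1]$. Put $Z:=0$ on the null set. Since $H_k$ takes finitely many values in $E$, (5) yields
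$$\forall k\in\mathbb N,\quad\mathbb E\big[r_k\langle Z,H_k\rangle\big]\ge\epsilon/4. \tag{6}$$

Now fix $\iota\in\Omega_2$. By (R) and bounded convergence, the functions $g_k:=\langle Z(\cdot,\iota),H_k(\iota)\rangle$ form a relatively compact subset of $L^2(\Omega_1)$. The $r_k$ are orthonormal, so $\int_{\Omega_1}r_kg_k\to0$. Integrating over $\iota$ and using bounded convergence once more, we contradict (6). □

**Lemma 3.2** *Let $V\subset X^{**}$ be nonempty and open, and let $\gamma>0$. There is an open ball $V'\subset V$ such that $\Phi(y)\cap S(y,\gamma)\ne\emptyset$ for all $y\in V'$.*

*Proof* Put $\eta:=\gamma/4$. We may assume that $V\subset\mathbb B_{X^{**}}(y_0,\eta)$ for some $y_0$. By (OR), there are $u_m\in X$ converging weak\* to $y_0$. The weak\* compact convex sets
$$K_{n,l}:=\{p\in\mathbb B_{X^*}[0,1]:\forall m\ge n,\ l\eta\le\langle p,u_m\rangle\le(l+2)\eta\},\qquad n\in\mathbb N,\ l\in\mathbb Z,$$
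cover the dual unit ball. On each of them $y_0$ oscillates by at most $2\eta$, so every $y\in V$ oscillates by at most $\gamma$. By Lemma 2.1(a), one of these sets, say $K$, contains $\Phi(V')$ for an open ball $V'\subset V$.

Let $y\in V'$. Take $p_j\in S(y,1/j)$ and pass to a subsequence converging weak\* to some $p$. By (1), $p\in\Phi(y)\subset K$. By Lemma 2.1(b), the distance from $p_j$ to $K$ tends to $0$. Hence $\limsup_j\langle p_j-p,y\rangle\le\gamma$, and
$$f^*(p)\le\liminf_jf^*(p_j)\le\liminf_j\langle p_j,y\rangle-F(y)\le\langle p,y\rangle-F(y)+\gamma .$$
Thus $p\in S(y,\gamma)$. □

**Proposition 3.1** *If $X\not\supset\ell_1$ is separable and $f:X\to\mathbb R$ is convex and 1-Lipschitz, then*
$$G(f):=\Big\{y\in X^{**}:\lim_{\alpha\downarrow0}\operatorname{diam}S(y,\alpha)=0\Big\}$$
*is a dense $G_\delta$ subset of $X^{**}$ in the norm topology.*

*Proof* For $\epsilon>0$ let $O_\epsilon$ be the set of $y$ such that $\operatorname{diam}S(y,\alpha)\le3\epsilon$ for some $\alpha>0$. It is open, because $S(y',\alpha/2)\subset S(y,\alpha)$ whenever $\|y'-y\|\le\alpha/4$. Since $G(f)=\bigcap_nO_{1/n}$, it suffices to prove that $O_\epsilon$ is dense.

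Suppose that an open ball $V_0$ misses $O_\epsilon$. We construct decreasing open balls $V_k$ and tuples $\mathbf h^k$ such that the sets of Lemma 3.1 satisfy $\Phi(V_k)\subset A_k$. All $A_k$ are then nonempty, which is impossible. The inclusion is clear for $k=0$.

Assume that $\Phi(V_{k-1})\subset A_{k-1}$. Write $V_{k-1}=\mathbb B_{X^{**}}(z,3\rho)$ and $\delta:=\delta_k$. By Lemma 3.2, there is an open ball $V'\subset\mathbb B_{X^{**}}(z,\rho)$ such that each $y\in V'$ admits some $p\in\Phi(y)\cap S(y,\rho\delta/2)$. We claim that every such $p$ belongs to $A_{k-1}[\epsilon,\delta,\mathbf h]$ for some finite tuple $\mathbf h$ from $E$.

Suppose not, and put $A':=\{q\in A_{k-1}:\|q-p\|>\epsilon\}$. Each $q\in A'$ satisfies $\langle q-p,h\rangle\ge\epsilon$ for some $h\in E$. Arithmetic means of points of $A'$, with repetitions allowed, are dense in $\operatorname{conv}A'$. Hence $\operatorname{conv}A'$ misses $\mathbb B_{X^*}(p,\delta)$, and there is $g\in\mathbb B_{X^{**}}[0,1]$ such that
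$$\forall q\in A',\quad\langle p-q,g\rangle\ge\delta. \tag{7}$$

Put $y':=y+\rho g$ and take any $q\in S(y',\rho\delta/8)$. Applying (1) at $y$ and at $y'$ and adding, we get $\langle p-q,g\rangle\le\delta/2+\delta/8$. Since $\mathbb B_{X^{**}}[y',\rho]\subset V_{k-1}$, Lemma 2.1(b) gives $q'\in A_{k-1}$ with $\|q-q'\|\le\delta/8$. Then $\langle p-q',g\rangle<\delta$, so $\|q'-p\|\le\epsilon$ by (7). Consequently
$$\operatorname{diam}S(y',\rho\delta/8)\le2\epsilon+\delta/4\le3\epsilon .$$
Thus $y'\in V_0\cap O_\epsilon$, a contradiction, and the claim is proved.

There are only countably many tuples $\mathbf h$. By the claim, Lemma 2.1(a) provides $\mathbf h^k$ and $V_k\subset V'$ with $\Phi(V_k)\subset A_k$. □

## 4 Norm Limits of Subgradients

Giannessi [4] asked whether the gradients of a convex function must converge along a ray as its endpoint is approached. He also proposed to consider curves and infinite-dimensional spaces. To treat these questions we have to return from $X^{**}$ to $X$.

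Proposition 3.1 does not suffice for this, since $G(f)$ may miss $X$. The next lemma produces points of $X$ at which *every* subgradient is an approximate subgradient at each of a sequence of points of a given dense subset of $X^{**}$, with accuracy prescribed in advance.

**Lemma 4.1** *Let $X\not\supset\ell_1$ be separable and let $\{f_t\}_{t\in T}$ be normalized. Let $G\subset X^{**}$ be norm dense, and let $\alpha_k:G\to\,]0,\infty[$, $k\ge0$, be arbitrary functions. Then for each $x$ from a dense subset of $X$ there are $y_k\in G$ such that*
$$\forall t\in T,\ \forall k\ge0,\quad\partial f_t(x)\subset S_t\big(y_k,\alpha_k(y_k)\big). \tag{8}$$

*Proof* Fix $x_0\in X$ and $\rho>0$. We construct points $y_k\in G$ and weak\* null sequences $\{z_{k,n}\}_{n\in\mathbb N}$ in $X^{**}$ such that
$$\forall n\in\mathbb N,\quad y_k+2^{-k}z_{k,n}\in X. \tag{9}$$

Take $y_0\in G$ with $\|y_0-x_0\|\le\rho/2$. By (OR), choose $u_n\in\mathbb B_X[0,\rho/2]$ converging weak\* to $y_0-x_0$, and put $z_{0,n}:=x_0+u_n-y_0$. Then (9) holds for $k=0$, and $\|z_{0,n}\|\le\rho$.

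Suppose that $y_k$ and $\{z_{k,n}\}_n$ are defined. With $\gamma_{-1}:=\rho/2$, put
$$\gamma_k:=\min\{\gamma_{k-1}/4,\ \alpha_k(y_k)/14\}.$$
Apply Lemma 2.2 to the terms of (9) with $n>k$. We get $z_k\in\operatorname{conv}\{z_{k,n}:n>k\}$ such that the points $h_k:=y_k+2^{-k}z_k\in X$ and $\bar y_k:=\frac12(y_k+h_k)$ satisfy
$$\forall t\in T,\quad F_t(h_k)\le F_t(y_k)+\gamma_k,\qquad F_t(\bar y_k)\ge F_t(y_k)-\gamma_k. \tag{10}$$
By density, there is $v_k\in\mathbb B_{X^{**}}[0,\gamma_k]$ such that
$$y_{k+1}:=\bar y_k+v_k=y_k+2^{-k-1}z_k+v_k\in G. \tag{11}$$
By (OR), choose $v_{k,n}\in\mathbb B_X[0,\gamma_k]$ converging weak\* to $v_k$, and put
$$z_{k+1,n}:=z_{k,n}+2^{k+1}(v_{k,n}-v_k).$$
This sequence is weak\* null, and (9) is preserved, because
$$y_{k+1}+2^{-k-1}z_{k+1,n}=\tfrac12h_k+\tfrac12(y_k+2^{-k}z_{k,n})+v_{k,n}\in X .$$

We have $\gamma_k\le4^{-k}\rho/8$, so $\|z_{k+1,n}-z_{k,n}\|\le2^{-k-1}\rho$. Therefore $\|z_{k,n}-z_{j,n}\|\le2^{-j}\rho$ for $k\ge j$, and $\|z_k\|\le2\rho$. For $p\in X^*$ and $k\ge j$ it follows that
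$$|\langle p,z_k\rangle|\le\sup_{n>k}|\langle p,z_{j,n}\rangle|+2^{-j}\rho\|p\| .$$
Letting first $k\to\infty$ and then $j\to\infty$, we obtain
$$z_k\to0\quad\text{weak*}. \tag{12}$$
By (11), the sequence $\{y_k\}$ converges in norm to a point $x$ with $\|x-x_0\|\le3\rho$. Also $h_k\to x$, so $x\in X$.

It remains to verify (8). Fix $t\in T$ and $p\in\partial f_t(x)$, and put $a_k:=\Delta_t(y_k,p)<\infty$. By (10),
$$a_k+\Delta_t(h_k,p)-2\Delta_t(\bar y_k,p)=F_t(y_k)+F_t(h_k)-2F_t(\bar y_k)\le3\gamma_k .$$
Since $\Delta_t(h_k,p)\ge0$ and $\Delta_t(\bar y_k,p)\le a_{k+1}+2\gamma_k$, we get $a_k\le2a_{k+1}+7\gamma_k$. Iterating and using $\gamma_{j+1}\le\gamma_j/4$, we arrive at
$$\forall l>k,\quad a_k\le2^{l-k}a_l+14\gamma_k. \tag{13}$$

By (10) and (11), $F_t(y_{j+1})\ge F_t(y_j)-2\gamma_j$, so $F_t(y_l)-f_t(x)\le\frac83\gamma_l$. As $\Delta_t(x,p)=0$ and $\|p\|\le1$, (11) gives
$$a_l=F_t(y_l)-f_t(x)+\langle p,x-y_l\rangle\le4\gamma_l+2^{-l}\sup_{j\ge l}|\langle p,z_j\rangle| .$$
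Hence $2^la_l\to0$ by (12). Now (13) yields $a_k\le14\gamma_k\le\alpha_k(y_k)$. □

We can now prove the main result.

**Theorem 4.1** *Let $X$ be a Banach space not containing $\ell_1$. Let $\{f_t\}_{t\in T}$ be a continuous family of convex functions on a nonempty open convex set $U\subset X$, where $T$ is a compact metric space, and let $D\subset T$ be countable.*

(a) *For each $x$ from a dense subset of $U$ there are $p_t\in\partial f_t(x)$, $t\in T$, such that the map $t\mapsto p_t$ is norm continuous at every point of $D$.*

(b) *If $X$ is separable, the dense subset can be chosen so that $\partial f_\tau(x)$ is a singleton for all $\tau\in D$ and every choice of $p_t\in\partial f_t(x)$ is norm continuous at every point of $D$.*

*Proof* Fix $x_0\in U$. By the definition of a continuous family and the compactness of $T$, the functions $f_t$ are uniformly bounded near $x_0$. Hence they have a common Lipschitz constant $L>0$ on an open ball $B$ centered at $x_0$, which we take inside the neighborhood $W$ from that definition. The functions
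$$x\mapsto\inf_{u\in B}\big(L^{-1}f_t(u)+\|x-u\|\big)$$
form a normalized family and agree with $L^{-1}f_t$ on $B$. Since we only need points arbitrarily close to $x_0$, we may assume that $\{f_t\}$ is normalized. We may also assume that $D=\{\tau_0,\tau_1,\dots\}$ is nonempty, with repetitions allowed.

(b) By Proposition 3.1 and the Baire theorem, $G:=\bigcap_jG(f_{\tau_j})$ is dense in $X^{**}$. For $y\in G$ choose $\alpha_k(y)>0$ such that
$$\forall j\le k,\quad\operatorname{diam}S_{\tau_j}\big(y,3\alpha_k(y)\big)\le2^{-k}.$$
Let $x$ and $y_k$ be given by Lemma 4.1. If $j\le k$ and $d(t,\tau_j)\le\alpha_k(y_k)$, then (8) and (2) give
$$\partial f_t(x)\subset S_{\tau_j}\big(y_k,3\alpha_k(y_k)\big).$$
Thus, for each $k\ge j$, the union of the sets $\partial f_t(x)$ over a neighborhood of $\tau_j$ has diameter at most $2^{-k}$. This proves (b).

(a) Take $Y\ni x_0$ from Lemma 2.3 and apply (b) to $\{f_t|_Y\}$. We get points $x\in Y$ arbitrarily close to $x_0$ and subgradients $q_t\in\partial(f_t|_Y)(x)$ which are norm continuous at every point of $D$. By (3), the corresponding $p_t$ have the same property. □

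In particular, we obtain the relative compactness asked about in [3], with no condition on the difference quotients.

**Corollary 4.1** *Let $X\not\supset\ell_1$ be separable, let $f:X\to\mathbb R$ be continuous and convex, let $w\in X$ and $t_i\downarrow0$. For each $x$ from a dense subset of $X$, the function $f$ is Gâteaux differentiable at $x$ and at all $x+t_iw$, and*
$$\|\nabla f(x+t_iw)-\nabla f(x)\|\to0 .$$
*Hence $\bigcup_i\partial f(x+t_iw)$ is relatively norm compact.*

*Proof* Take $T=D=\{0,t_1,t_2,\dots\}$ and $f_t:=f(\cdot+tw)$ in Theorem 4.1(b). The family is continuous because $f$ is locally Lipschitz. □

We next show that the assumption on $\ell_1$ is necessary, whether or not the space is separable.

**Proposition 4.1** *Let $X$ contain an isomorphic copy of $\ell_1$, and let $w\in X\setminus\{0\}$. There are a Lipschitz convex function $f:X\to\mathbb R$ and a sequence $c_i\to0$ in $X$ such that the following hold for every $x\in X$.*

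(a) *There is a countable set $N_x\subset\mathbb R$ such that $\|q-q'\|\ge2$ whenever $q\in\partial f(x+tw)$, $q'\in\partial f(x+t'w)$, $t\ne t'$ and $t,t'\notin N_x$.*

(b) *No sequence $q_i\in\partial f(x+c_i)$ converges in norm.*

*Proof* Take $w^*\in X^*$ with $\langle w^*,w\rangle=1$. The unit ball of $\ker w^*$ contains a sequence $\{e_j\}$ equivalent to the unit vector basis of $\ell_1$. Let $\Omega_1$ and $r_j$ be as in the proof of Lemma 3.1. Bounded operators into $L^\infty(\Omega_1)$ extend from subspaces, see [22, Sect. 4.3], so there is a bounded operator $Q:X\to L^\infty(\Omega_1)$ with $Qw=0$ and $Qe_j=2r_j$.

Put
$$m_1:=1,\qquad m_{n+1}:=m_n+1+n9^{m_n},\qquad J_n:=\{j:m_n<j<m_{n+1}\},\qquad J:=\bigcup_nJ_n,$$
$$\Theta:=\Big\{\theta\in\{-1,1\}^{\mathbb N}:\forall n,\ \theta_{m_n}=\prod_{j\in J_n}\theta_j\Big\}.$$
For $\theta\in\Theta$ and $j\in J_n$, let $\theta^j\in\Theta$ be obtained by changing the signs of $\theta_j$ and $\theta_{m_n}$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and define $p_\theta\in X^*$ by means of Riesz products:
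$$\langle p_\theta,x\rangle:=\lim_{m\to\mathcal U}\mathbb E[R_{\theta,m}\,Qx],\qquad R_{\theta,m}:=\prod_{j\in J,\ j\le m}\big(1+\tfrac12\theta_jr_j\big).$$
Then $\|p_\theta\|\le\|Q\|$, $\langle p_\theta,w\rangle=0$, and $\langle p_\theta,e_j\rangle=\theta_j$ for $j\in J$.

Let $m\ge m_{n+1}$. Under the probability with density $R_{\theta,m}$, the variables $R_{\theta^j,m}/R_{\theta,m}-1$, $j\in J_n$, are independent, centered and bounded by $2$. Their average has $L^2$ norm at most $2|J_n|^{-1/2}$. Hence
$$\Big\|\frac1{|J_n|}\sum_{j\in J_n}p_{\theta^j}-p_\theta\Big\|\le2\|Q\|\,n^{-1/2}\,3^{-m_n}. \tag{14}$$

Let $\{s_n\}$ list every rational number infinitely often, with $|s_n|\le n$. Let $\Gamma$ be the closure of $\{(\theta,p_\theta):\theta\in\Theta\}$ in $\Theta\times(X^*,\text{weak*})$; it is compact. Define
$$\varphi(\theta,p,x):=\langle p,x\rangle+\sum_{n}\big(\langle w^*,x\rangle-s_n\big)\sum_{m_n\le j<m_{n+1}}3^{-j}\theta_j,\qquad f(x):=\max_{(\theta,p)\in\Gamma}\varphi(\theta,p,x).$$
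The function $f$ is convex and Lipschitz. Denote the set of maximizers by $\Gamma(x)$, and write $\lambda:=\langle w^*,x\rangle$. For $j\in J_n$ we have
$$\varphi(\theta^j,p_{\theta^j},x)-\varphi(\theta,p_\theta,x)=\langle p_{\theta^j}-p_\theta,x\rangle-2(\lambda-s_n)\big(3^{-m_n}\theta_{m_n}+3^{-j}\theta_j\big). \tag{15}$$

(a) Suppose that $\theta_{m_n}(\lambda-s_n)<0$. Averaging (15) over $j\in J_n$ and using (14), we get
$$f(x)\ge\varphi(\theta,p_\theta,x)+3^{-m_n}\big(|\lambda-s_n|-2\|Q\|\|x\|n^{-1/2}\big).$$
By continuity this extends to all $(\theta,p)\in\Gamma$ with the same sign condition. Thus every $(\theta,p)\in\Gamma(x)$ satisfies
$$\theta_{m_n}=\operatorname{sign}(\lambda-s_n)\quad\text{whenever}\quad|\lambda-s_n|>2\|Q\|\|x\|n^{-1/2}. \tag{16}$$

Put $a(\theta):=\sum_j3^{-j}\theta_j$; the map $a$ is injective. By the formula for the directional derivative of a maximum over a compact set,
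$$f'(x;\pm w)=\max_{\Gamma(x)}\big(\pm a(\theta)\big),\qquad f'(x;\pm e_j)=\max_{\Gamma(x)}(\pm\theta_j)\quad(j\in J).$$
Let $N_x$ be the countable set of points at which the convex function $t\mapsto f(x+tw)$ is not differentiable. For $t\notin N_x$, the first formula shows that all elements of $\Gamma(x+tw)$ have the same first coordinate $\theta(t)$. The second then gives $\langle q,e_j\rangle=\theta_j(t)$ for all $q\in\partial f(x+tw)$ and $j\in J$.

Let $t<t'$ lie outside $N_x$. Fix a rational $s\in\,]\lambda+t,\lambda+t'[$ and a large $n$ with $s_n=s$. By (16), applied at $x+tw$ and at $x+t'w$, we have $\theta_{m_n}(t)\ne\theta_{m_n}(t')$. Hence $\theta_j(t)\ne\theta_j(t')$ for some $j\in J_n$, and $|\langle q-q',e_j\rangle|=2$.

(b) Let $\{c_i\}$ list the vectors $\pm e_j/n$, $j\in J_n$, $n\in\mathbb N$. Given $x$ and $n$, choose $\theta$ with $\varphi(\theta,p_\theta,x)\ge f(x)-3^{-m_n}$. By (14) and (15), some $j\in J_n$ satisfies $\varphi(\theta^j,p_{\theta^j},x)\ge f(x)-Mn3^{-m_n}$, where $M$ does not depend on $n$. Evaluate these two affine minorants of $f$ at $x+\theta_je_j/n$ and $x-\theta_je_j/n$, respectively. For large $n$ we obtain
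$$f(x+e_j/n)+f(x-e_j/n)-2f(x)\ge\frac2n-(1+Mn)3^{-m_n}\ge\frac1n .$$
Hence any $q^\pm\in\partial f(x\pm e_j/n)$ satisfy $\langle q^+-q^-,e_j\rangle\ge1$, and $\{q_i\}$ is not a Cauchy sequence. □

**Theorem 4.2** *For a real Banach space $X$ the following conditions are equivalent, where $U$ denotes an arbitrary nonempty open convex subset of $X$.*

(i) *$X$ does not contain $\ell_1$.*

(ii) *Let $f:U\to\mathbb R$ be continuous and convex, and let $C_1,C_2,\dots\subset X$ be compact sets containing $0$. For each $x$ from a dense subset of $U$, some selection $p$ of $\partial f$ satisfies*
$$\forall n\in\mathbb N,\quad\lim_{c\to0,\ c\in C_n}\|p(x+c)-p(x)\|=0 .$$

(iii) *Let continuous convex functions $f_n:U\to\mathbb R$ converge locally uniformly to $f$. For each $x$ from a dense subset of $U$, some sequence $p_n\in\partial f_n(x)$ converges in norm to an element of $\partial f(x)$.*

(iv) *For every Lipschitz convex $f:X\to\mathbb R$ and every $w\in X$, there is at least one $x\in X$ such that some selection $p(t)\in\partial f(x+tw)$, $t>0$, converges in norm as $t\downarrow0$.*

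*If $X$ is separable, the equivalence remains true with "some" replaced by "every" in* (ii)–(iv).

*Proof* Assume (i). Given $x_0\in U$, choose $\rho>0$ such that $f$ is Lipschitz on $\mathbb B_X(x_0,2\rho)\subset U$. The set
$$T:=\bigcup_n\big(C_n\cap\mathbb B_X[0,\rho/n]\big)$$
is compact, and the functions $f(\cdot+c)$, $c\in T$, form a continuous family on $\mathbb B_X(x_0,\rho)$. Theorem 4.1 with $D=\{0\}$ gives (ii), the selection being arbitrary outside $x+T$. The same theorem with $T=\mathbb N\cup\{\infty\}$ and $D=\{\infty\}$ gives (iii). In the separable case, part (b) gives the versions with "every".

Condition (ii) with $C_n=[0,w]$ implies (iv), in both versions. Finally, if (i) fails, then (iv) fails by Proposition 4.1(a), and (iii) fails for $f_i:=f(\cdot+c_i)$ by Proposition 4.1(b). □

The sets $C_n$ in (ii) may be arcs ending at the origin, as in Giannessi's question. They may also be balls of finite-dimensional subspaces. In a separable space without $\ell_1$, one point $x$ therefore serves all directions from a dense linear subspace.

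If $X^*$ is separable, the points in (ii) form a residual set, since every point of Fréchet differentiability is among them. In every other separable space this fails.

**Proposition 4.2** *Let $X$ be separable and $X^*$ nonseparable. There is a Lipschitz convex $f:X\to\mathbb R$ such that, for each $w$ from a residual subset of $X$, the points $x$ at which some selection $p(t)\in\partial f(x+tw)$ converges in norm as $t\downarrow0$ form a meager set.*

*Proof* Since $X$ is not an Asplund space, there are $\epsilon>0$ and a nonempty set $A\subset\mathbb B_{X^*}[0,1]$ all of whose weak\* slices have diameter greater than $\epsilon$; see [8, Chap. 2]. Put $f:=\sigma_A$. Let $O_m$ be the set of pairs $(x,w)$ for which there are $t\in\,]0,1/m[$ and $h\in\mathbb B_X[0,1]$ with
$$-f'(x+tw;-h)-f'(x;h)>\epsilon/4 .$$
It is open, because $f'(\cdot;u)$ is upper semicontinuous for every $u$.

We show that $O_m$ is dense. By Mazur's theorem, $f$ is Gâteaux differentiable on a residual set. Let $x$ be in this set, $p:=\nabla f(x)$, $w\in X$ and $\eta>0$. Choose $t\in\,]0,1/m[$ with
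$$f(x+tw)\le f(x)+t\langle p,w\rangle+t\eta\epsilon/8 .$$
Since $S(x,1/j)$ contains a slice of $A$, there are $q_j\in S(x,1/j)$ and $h_j\in\mathbb B_X[0,1]$ with $\langle q_j-p,h_j\rangle>\epsilon/2$. By (1), $q_j\to p$ weak\*. For $w_j:=w+\eta h_j$, convexity and (1) give
$$\begin{aligned}-f'(x+tw_j;-h_j)-\langle p,h_j\rangle&\ge\frac{f(x+tw_j)-f(x+tw)}{t\eta}-\langle p,h_j\rangle\\&\ge\frac{3\epsilon}8+\frac{\langle q_j-p,w\rangle}\eta-\frac1{jt\eta}.\end{aligned}$$
Thus $(x,w_j)\in O_m$ for large $j$, and density follows.

By the Kuratowski–Ulam theorem, for each $w$ from a residual set there is a residual set of points $x$ of Gâteaux differentiability with $(x,w)\in\bigcap_mO_m$. At such a point the only possible limit of a selection is $\nabla f(x)$. However, its distance from $\partial f(x+tw)$ exceeds $\epsilon/4$ for arbitrarily small $t>0$. □

*Remark 4.1* Locally uniform convergence in (iii) cannot be replaced by Mosco convergence, even in $\ell_2$. The functions $f_n(x):=\max\{x_n+n^{-1/2},0\}$ are nonnegative and tend to $0$ pointwise, so they Mosco converge to $0$. For every $x\in\ell_2$, the set $\partial f_n(x)$ consists of the $n$th unit vector alone for infinitely many $n$.

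*Remark 4.2* Separability cannot be omitted from Theorem 4.1(b). Hagler and Odell [23] constructed a space without $\ell_1$ whose dual ball is not weak\* sequentially compact. On such a space some continuous convex function is not densely Gâteaux differentiable; see [24, Chap. 2].

## 5 Conclusions

1. In a Banach space without $\ell_1$, every continuous convex function has a dense set of points at which suitable subgradients converge in norm along countably many prescribed rays or curves. If the space is separable, there is a dense set of points at which all subgradients do. The property characterizes these spaces; see Theorem 4.2.
2. In the same spaces, and for locally uniform convergence, an Attouch-type theorem holds on a dense set with the point kept fixed. In the separable case the subgradients are arbitrary, which is the form of convergence called for in [3].
3. For separable spaces there are three cases. The set of good points is residual if the dual is separable. It is dense, but may be meager, if the dual is nonseparable and the space does not contain $\ell_1$. It may be empty if the space contains $\ell_1$; see Propositions 4.1 and 4.2.

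## References

1. Attouch, H.: Variational Convergence for Functions and Operators. Pitman, Boston (1984)
2. Combari, C., Thibault, L.: On the graph convergence of subdifferentials of convex functions. Proc. Am. Math. Soc. **126**, 2231–2240 (1998)
3. Zagrodny, D.: On the strong convergence of subgradients of convex functions. J. Optim. Theory Appl. **178**, 411–423 (2018)
4. Giannessi, F.: A problem on convex functions. J. Optim. Theory Appl. **59**, 525 (1988)
5. Pontini, C.: Solving in the affirmative a conjecture about a limit of gradients. J. Optim. Theory Appl. **70**, 623–629 (1991)
6. Rockafellar, R.T.: On a special class of convex functions. J. Optim. Theory Appl. **70**, 619–621 (1991)
7. Zagrodny, D.: An example of bad convex function. J. Optim. Theory Appl. **70**, 631–638 (1991)
8. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Springer, Berlin (1993)
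9. James, R.C.: A separable somewhat reflexive Banach space with nonseparable dual. Bull. Am. Math. Soc. **80**, 738–743 (1974)
10. Rosenthal, H.P.: A characterization of Banach spaces containing $\ell^1$. Proc. Natl. Acad. Sci. USA **71**, 2411–2413 (1974)
11. Odell, E., Rosenthal, H.P.: A double-dual characterization of separable Banach spaces containing $\ell^1$. Israel J. Math. **20**, 375–384 (1975)
12. Haydon, R.: Some more characterizations of Banach spaces containing $\ell_1$. Math. Proc. Camb. Philos. Soc. **80**, 269–276 (1976)
13. Saab, E., Saab, P.: A dual geometric characterization of Banach spaces not containing $\ell_1$. Pac. J. Math. **105**, 415–425 (1983)
14. Borwein, J.M., Fabian, M.: On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability. Can. J. Math. **45**, 1121–1134 (1993)
15. Deville, R., Godefroy, G., Hare, D.E.G., Zizler, V.: Differentiability of convex functions and the convex point of continuity property in Banach spaces. Israel J. Math. **59**, 245–255 (1987)
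16. Wang, Z.: Second-order differentiability of convex functions in infinite dimensions. arXiv:2612.00623 (2026)
17. Collier, J.B.: The dual of a space with the Radon–Nikodým property. Pac. J. Math. **64**, 103–106 (1976)
18. Diestel, J., Uhl, J.J.: Vector Measures. American Mathematical Society, Providence (1977)
19. Simons, S.: A convergence theorem with boundary. Pac. J. Math. **40**, 703–708 (1972)
20. Godefroy, G.: Boundaries of a convex set and interpolation sets. Math. Ann. **277**, 173–184 (1987)
21. Fabian, M., Zhivkov, N.V.: A characterization of Asplund spaces with the help of local $\varepsilon$-supports of Ekeland and Lebourg. C. R. Acad. Bulgare Sci. **38**, 671–674 (1985)
22. Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)
23. Hagler, J., Odell, E.: A Banach space not containing $\ell_1$ whose dual ball is not weak\* sequentially compact. Illinois J. Math. **22**, 290–294 (1978)
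24. Fabian, M.: Gâteaux Differentiability of Convex Functions and Topology: Weak Asplund Spaces. Wiley, New York (1997)
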